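# ON THE EXPECTED COST OF THE SERIES METHOD: A PROOF BY AREAS

Claude

*Autonomous unpublished manuscript*

ABSTRACT.

We give one short proof of the three upper bounds in Theorem 1 of Devroye (1989) on the expected number of terms evaluated by the series method. As in that theorem, the two bounds for the dyadic algorithm assume decreasing error estimates. The theorem also asserts a lower bound. We show that this assertion is false, and prove versions of it under additional hypotheses.

MATHEMATICS SUBJECT CLASSIFICATIONS: 65C10

KEYWORDS AND PHRASES. Random variate generation. Series method. Rejection method. Fourier series. Expected time analysis.

## 1. INTRODUCTION.

A density given by an infinite series can often be sampled exactly, because a rejection algorithm needs only to know on which side of the graph a trial point lies. Finitely many terms and an error estimate usually settle that question. This is the series method (Devroye, 1981; 1986, section IV.5). Devroye (1989) applies it to densities specified by moments or Fourier coefficients. His Theorem 1 bounds the expected cost when terms are added one at a time (the incremental form), and when their number is repeatedly doubled (the dyadic form, with or without storage of terms).

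The proofs known to us condition on the proposed variate, sum the tail probabilities of the cost of one trial, integrate, and apply Wald's equation. See Devroye (1986, Theorem IV.5.2; 1989) and Herrmann and Zucca (2019). Devroye (1989) then treats the dyadic form by comparing it with the incremental form, and needs a further step when terms are not stored.

Here we count, over the whole run, how often each test is inconclusive. The expected count is the area of a band, and all three upper bounds follow by multiplying areas by costs. There is no conditioning on the proposed variate and no comparison between algorithms. The latter saving also closes a gap, since the comparison is not valid in general (Example 2). The coefficients 2 and 4 of $\int g$ in the original dyadic bounds both drop to 1.

The ingredients are classical. Identity (1) below is a special case of Wald's equation that needs only a geometric series, so for the incremental form alone our proof is a shortened arrangement of the known one. The last step is Cauchy's condensation argument. Measuring work by the gap between upper and lower approximations is also familiar: see Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011, section 2) and Devroye and Gravel (2015, Theorem 3).

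One part of the original theorem, its lower bound, cannot be proved, because it fails even up to a constant factor. Section 3 gives a counterexample. Section 4 gives sufficient conditions for the bound, and section 5 verifies one of them for absolutely convergent Fourier series.

Throughout, real arithmetic is exact, all functions are Borel measurable, and sums and expectations may be infinite. We write $|A|$ for the area of a plane set $A$.

## 2. THE ALGORITHMS AND THE UPPER BOUNDS.

Let $f=\sum_{j\ge0}a_j\varphi_j$ be a density on the real line, and put $S_n=\sum_{j=0}^n a_j\varphi_j$. We are given an integrable function $g$ and error estimates $R_n$ such that

$$f\le g,\qquad |f-S_n|\le R_n\quad(n\ge0),\qquad R_n\to0\ \text{ almost everywhere}.$$

Set $r_n=\int R_n$ and $D=\{1,2,4,8,\dots\}$.

```
Series method.
repeat (one trial)
   draw X with density proportional to g.
   draw an independent uniform [0,1] variate U, and set T ← U g(X).
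   for n = 0,1,2,3,... (incremental form) or n = 1,2,4,8,... (dyadic form):
      compute S ← S_n(X).
      test n: if |S − T| > R_n(X), leave the for loop.
until T < S
return X
```

We say that test $n$ **fails** if it is performed and $|S-T|\le R_n(X)$. The incremental form obtains each partial sum from the previous one. The dyadic form either stores the terms already computed in the current trial, or computes each partial sum afresh.

When a test succeeds, $T$ lies outside an interval containing both $S$ and $f(X)$, so $T<S$ if and only if $T<f(X)$. Almost surely $T\ne f(X)$ and $R_n(X)\to0$, and then some test does succeed. Thus we have the ordinary rejection method: the trial points $(X,T)$ are independent and uniform on

$$G=\{(x,t):0\le t\le g(x)\},\qquad |G|=\int g,$$

and the run ends with the first one that falls under the graph of $f$, a region of area one.

THEOREM 1. *Let $N$ count the evaluations of the functions $\varphi_n$, $n\ge1$, in a complete run. In the incremental form,*

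$$\mathbf EN\le\int g+2\sum_{i=1}^\infty r_i .$$

*Suppose that $r_1\ge r_2\ge\cdots$, as is the case when $R_n(x)$ decreases in $n$ for every $x$. Then, in the dyadic form with and without storage respectively,*

$$\mathbf EN\le\int g+4\sum_{i=1}^\infty r_i
\qquad\text{and}\qquad
\mathbf EN\le\int g+8\sum_{i=1}^\infty r_i .$$

PROOF. Trial $j+1$ takes place with probability $(1-1/|G|)^j$, and its point is then uniform on $G$. So for every Borel set $A\subseteq G$,

$$\mathbf E\{\text{number of trial points in }A\}=\sum_{j=0}^\infty\Big(1-\frac1{|G|}\Big)^j\frac{|A|}{|G|}=|A|. \tag{1}$$

Test $n$ can fail only at points of the band

$$B_n=\{(x,t)\in G:\ |t-S_n(x)|\le R_n(x)\},$$

whose area is at most $2r_n$. By (1), a run has on average $\int g$ trials and at most $2r_n$ failures of test $n$.

A trial spends at most one evaluation up to and including test 1. Every later evaluation is caused by the failure of a test $n\ge1$. Such a failure costs $1$ evaluation in the incremental form, $n$ in the dyadic form with storage, and $2n$ without storage. Hence $\mathbf EN$ is at most

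$$\int g+2\sum_{n\ge1}r_n,\qquad \int g+2\sum_{n\in D}nr_n,\qquad \int g+4\sum_{n\in D}nr_n$$

respectively. Finally, monotonicity gives $nr_n\le2\sum_{n/2<i\le n}r_i$, and these ranges are disjoint for $n\in D$. Therefore $\sum_{n\in D}nr_n\le2\sum_{i\ge1}r_i$. □

This proves all three upper bounds of Devroye (1989), whose first terms are $\int g$, $2\int g$ and $4\int g$.

The factors 2, 4 and 8 in front of the sums cannot be lowered. On $[0,1]$, take $f=S_n=1$ and $g=2$. Fix $M\in D$, and let $R_n=1$ for $n\le M$ and $R_n=0$ for $n>M$. Then $\sum_{i\ge1}r_i=M$, and almost surely the tests that fail are those of order at most $M$. The three values of $\mathbf EN$ are $2M+2$, $4M$ and $8M-2$, and $M$ can be arbitrarily large.

## 3. TWO COUNTEREXAMPLES.

The remaining assertion of Devroye's theorem is that every form of the algorithm satisfies

$$\mathbf EN\ge\int g+\sum_{i=1}^\infty\int\min(R_i,g). \tag{2}$$

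But a trial continues only while its point lies in *all* the bands tested so far, and wide bands can have an intersection of area zero.

**Example 1. (The lower bound fails.)** Let all functions vanish off $[0,1)$, and put $c=1/\log2$. On $[0,1)$ take

$$f(x)=\frac c{1+x},\quad a_j=(-1)^jc,\quad \varphi_j(x)=x^j,\quad g(x)=c,\quad R_n(x)=x^{n+1}f(x).$$

Then $S_n=f+(-1)^nR_n$ and $R_n\downarrow0$, so every hypothesis of section 2 holds. Points of $B_1$ satisfy $t\le f(x)$, and points of $B_2$ satisfy $t\ge f(x)$. Thus $|B_1\cap B_2|=0$, and in every form each trial almost surely ends by test 2, after at most three evaluations. It follows that $\mathbf EN\le3c$.

On the other hand, $R_i\le g$ and $r_i\ge c/(2(i+2))$. The right-hand side of (2) is therefore infinite. □

**Example 2. (The dyadic cost need not be within a factor two of the incremental cost.)** Let all functions vanish off $[0,1]$. On that interval take $f=g=\varphi_j=1$ and $R_n=1/(n+1)$. Choose the $a_j$ so that $S_3=1+R_3$, while $S_n=1-R_n$ for $n\neq3$. Since $|B_3|=0$, the incremental form has $\mathbf EN\le3$.

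The dyadic form never performs test 3. The bands $B_n$, $n\in D$, are nested and have areas $2/(n+1)$. So, even with storage,

$$\mathbf EN=1+\sum_{n\in D}\frac{2n}{n+1}=\infty .$$

The comparison used in the original proof of the dyadic bounds thus fails, although the bounds themselves hold by Theorem 1. □

## 4. CONDITIONS FOR A LOWER BOUND.

Test 0 can end a trial before any evaluation is counted, which is a separate obstacle to the term $\int g$ in (2). In the next theorem we therefore let the incremental form begin with test 1. The proof of Theorem 1 applies unchanged to this variant.

THEOREM 2. *Consider the dyadic form, with or without storage, or the incremental form with test 0 omitted. The conditions below are imposed for all $x$ and all $n\ge1$.*

A. *If $S_n-R_n$ is nondecreasing in $n$, $S_n+R_n$ is nonincreasing in $n$, and $0\le S_n\le g$, then (2) holds.*

B. *If $S_n+R_n$ is nonincreasing in $n$, $S_1+R_1\le g$, and $\int S_n=1$, then $\mathbf EN\ge\int g+\sum_{i\ge1}r_i$. In particular, (2) holds.*

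C. *If $R_n$ is nonincreasing in $n$ and $|f-S_n|\le\theta R_n$ for a constant $\theta\in[0,1)$, then (2) holds with $(1-\theta)R_i$ in place of $R_i$.*

PROOF. Put $C_i=B_1\cap\dots\cap B_i$. Every trial evaluates $\varphi_1$. A trial with its point in $C_i$ fails all its tests of order at most $i$, so it also evaluates $\varphi_{i+1}$. By (1),

$$\mathbf EN\ge\int g+\sum_{i=1}^\infty|C_i| .$$

It remains to bound $|C_i|$. Observe that an interval of radius $\rho$ with center in $[0,g(x)]$ meets $[0,g(x)]$ in a set of length at least $\min(\rho,g(x))$.

In case A, the bands are nested, so $C_i=B_i$. Apply the observation with center $S_i(x)$ and radius $R_i(x)$.

In case B, suppose that $f(x)\le t\le S_i(x)+R_i(x)$. Then for $1\le j\le i$,

$$S_j(x)-R_j(x)\le f(x)\le t\le S_j(x)+R_j(x)\le g(x).$$

So $C_i$ contains the region between $f$ and $S_i+R_i$, whose area is $\int(S_i+R_i-f)=r_i$.

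In case C, if $|t-f(x)|\le(1-\theta)R_i(x)$ and $1\le j\le i$, then

$$|t-S_j(x)|\le(1-\theta)R_i(x)+\theta R_j(x)\le R_j(x).$$

Apply the observation with center $f(x)$ and radius $(1-\theta)R_i(x)$. □

## 5. FOURIER SERIES.

Consider the algorithm of section 3 of Devroye (1989). All functions now vanish off $[-\pi,\pi]$, and on this interval the density is

$$f(x)=\frac1{2\pi}+\sum_{k=1}^\infty(a_k\cos kx+b_k\sin kx),$$

where the amplitudes $c_k=\sqrt{a_k^2+b_k^2}$ are summable. Each summand counts as one term. The algorithm uses $R_n=\sum_{k>n}c_k$ and $g=1/(2\pi)+R_0$.

THEOREM 3. *In this setting, put $\sigma=2\pi\sum_{k\ge1}kc_k$. Then*

$$\sigma\le\mathbf EN\le1+K\sigma,$$

*where $K=2$ for the incremental form (with or without test 0), $K=4$ for the dyadic form with storage, and $K=8$ for the dyadic form without storage.*

PROOF. We have $\sum_{i\ge0}r_i=\sigma$ and $\int g=1+r_0$, and the $r_i$ decrease. The upper bounds follow from Theorem 1.

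Since $|S_{n+1}-S_n|\le c_{n+1}=R_n-R_{n+1}$, the functions $S_n+R_n$ decrease from $S_0+R_0=g$. Also, $\int S_n=1$. Part B of Theorem 2 gives $\mathbf EN\ge1+\sigma$ for the forms without test 0.

If test 0 is kept, the argument for part B applies with $0\le j\le i$, and shows that $|B_0\cap\dots\cap B_i|\ge r_i$ for all $i\ge0$. A trial point in this intersection forces an evaluation of term $i+1$. So (1) gives $\mathbf EN\ge\sigma$. □

For these algorithms, then, $\mathbf EN$ is finite if and only if $\sum_k kc_k<\infty$.

## 6. REFERENCES.

L. Devroye, "The series method in random variate generation and its application to the Kolmogorov-Smirnov distribution," *American Journal of Mathematical and Management Sciences*, vol. 1, pp. 359–379, 1981.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986.

L. Devroye, "On random variate generation when only moments or Fourier coefficients are known," *Mathematics and Computers in Simulation*, vol. 31, pp. 71–89, 1989.

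L. Devroye and C. Gravel, "The expected bit complexity of the von Neumann rejection algorithm," arXiv:1511.02273, 2015.

S. Herrmann and C. Zucca, "Exact simulation of first exit times for one-dimensional diffusion processes," arXiv:1905.04883, 2019.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts, "Simulating events of unknown probabilities via reverse time martingales," *Random Structures and Algorithms*, vol. 38, pp. 441–452, 2011. Also arXiv:0907.4018.
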